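# Yielding to the Unseen: How Many Teammates Must a Robot See to De-Conflict in One Round?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Zero-Knowledge multi-robot task allocation, $m$ silent robots share a rank-$d$ reward matrix, and each sees a fixed random fraction $\rho$ of its teammates. About $d$ visible teammates are enough for a robot to *learn* generic rewards. We ask how many it needs to *coordinate*. We give each robot the exact reward rows of itself and of everyone it sees. All robots then choose a task, or idle, in **one simultaneous round** under capacity-1 contention. Assume that rewards are bounded and zero-mean, that the number of tasks and the optimal assignment value are both of order $m$, and that $\rho m\ge d\ge2$. We prove that the best worst-case fraction of the centralized optimum is
$$\min\Big\{1,\ \sqrt\rho+\frac{\log(\rho m)}{d}\Big\},$$
up to constants and a factor $\rho^{-\eta}$ on the first term, for any fixed $\eta>0$. So as $\rho\to0$, a constant fraction of the optimum can be guaranteed if and only if a robot sees **exponentially many** teammates in $d$. The upper bound holds for every visibility graph with the same degree budget. If an all-knowing coordinator may send each robot $b$ bits, the same law holds with $2^b\rho$ in place of $\rho$. The proofs rest on a one-sided rank inequality and on a hard instance built from nested Bloom filters.

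## 1. Introduction

Consider a team of robots that has finished learning. Each robot knows how well it would do on every task, and knows the same about every teammate it can sense. The team must now commit, and a task that attracts two robots pays only one of them. A robot should leave some attractive tasks to others, but most of those others are robots it has never seen.

Apartsin, Meshulam and Aperstein [1] introduced this observation model as **Zero-Knowledge MRTA** (ZK-MRTA). Their recovery theorem makes learning depend on the *number* $\rho m$ of visible teammates. Once it is large enough for the visible traits to span $\mathbb R^d$, a permanent blind spot does no harm, even if it covers almost the whole team. They attribute the remaining gap to a centralized matcher to within-round coordination.

This raises a question: **does low rank do for coordination what it does for learning?** A few teammates reveal the whole trait space, so one might expect a few more to reveal where the competition is. In the worst case they do not. Under a sparse mask, the best guaranteed skill grows only like $\log(\rho m)/d$.

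**The gap.** Simultaneous matching is well understood when agents see nobody and rewards have no structure (Section 2). We know of no earlier characterization in terms of either the visible fraction or the rank, the two parameters that define ZK-MRTA.

**Contributions.** The skill bounds below are worst-case bounds in the one-round model of Section 3.

1. We give two communication-free rules. The **clone rule** has skill $\Omega(\min\{1,\log(\rho m)/d\})$, and the **claim rule** has skill $\Omega(\sqrt\rho)$ at any rank (Theorem 1).
2. We prove that no policy beats the better of the two, up to constants and the factor $\rho^{-\eta}$, even on a designed or geometric visibility graph (Theorem 2).
3. We extend both bounds to $b$ bits of advice per robot. Advice enters the resulting law only through $2^b\rho$ (Theorem 3).
4. We prove a **one-sided rank inequality**. It improves the classical bound on the entrywise mass of a low-rank matrix by a logarithmic factor when most of that mass is negative (Lemma 1).

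## 2. Related work

**Allocation without messages.** Our problem is instantaneous assignment with single-task robots and single-robot tasks [2]. In *implicit coordination*, each robot solves the team problem on its own information and executes its own part [3]. Ito and Kamimura [4] evaluate a recent version under range-limited sensing. Optimization from partial views was studied by Papadimitriou and Yannakakis [5]. Irani and Rabani [6] asked which information graph of given out-degree is best for load balancing and routing.

**Simultaneous matching.** Dobzinski, Nisan and Oren [7] showed that when $m$ agents who see no one send short simultaneous messages to a referee, the best matching ratio is about $m^{-1/2}$. Their hard instance hides one private item among popular ones. Alon, Nisan, Raz and Weinstein [8] apply this idea recursively to several rounds. We use the same idea, but must realize it in logarithmic rank and keep the item hidden from an agent that sees some of its competitors. Cummings et al. [9] study how many bits an omniscient coordinator must broadcast to induce a good matching.

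**Sampling.** Solving a rescaled assignment problem on a sample and bounding loads by exchangeability is the method of Kesselheim et al. [10] for random-order arrivals. The clone rule is a simultaneous version of it. One of our uses of advice is rejection sampling, as in [11].

**Rank and transport inequalities.** The Fan–Hoffman inequality [12] implies that a rank-$r$ matrix with unit diagonal has mean absolute entry at least $1/r$. Lavi [13] gives the exact minimum. Alon [14] obtains a logarithmic rank bound when all off-diagonal entries are small in absolute value. Lemma 1 assumes only averages and treats the two signs differently. Lemma 2 is related to information-constrained optimal transport, where the bounds of [15,16] take one marginal to be Gaussian. We allow arbitrary trait distributions.

***Table 1.*** *The closest results.*

| Work | Agent's information | Rewards | Result |
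|---|---|---|---|
| ZK-MRTA [1] | a $\rho$-fraction of teammates | rank $d$ | recovery of rewards, with $\rho m>d$ |
| Simultaneous matching [7] | own row | 0/1, any rank | ratio about $m^{-1/2}$ |
| Coordination complexity [9] | own row and a broadcast | 0/1, any rank | constant ratio needs $\Omega(m)$ broadcast bits |
| **This paper** | a $\rho$-fraction of rows and $b$ bits | bounded, zero-mean, rank $d$ | ratio about $\sqrt{2^b\rho}+\log(2^b\rho m)/d$, capped at 1 |

## 3. Problem setting: one-round de-confliction

Logarithms are base 2, and $x^\pm=\max\{\pm x,0\}$. Fix constants $\lambda\ge1$ and $0<v\le1/60$. There are $m$ robots and $n$ tasks. Throughout,
$$m\le n\le\lambda m,\qquad 0<\rho\le1,\qquad 2\le d\le\rho m .$$
The last condition places us in the regime where [1] studies recovery.

**Reward.** Let $\mathrm{OPT}(R)$ be the maximum weight of a matching of robots to tasks, not necessarily perfect. The class $\mathcal R$ consists of the matrices $R\in[-1,1]^{m\times n}$ with rank at most $d$, zero row sums, and $\mathrm{OPT}(R)\ge vm$. Boundedness, low rank and zero mean are the assumptions of [1]. The last condition says that the centralized optimum is not negligible.

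**The observation channel.** For each ordered pair $i\ne k$, robot $i$ sees robot $k$ independently with probability $\rho$. Let $\mathcal N_i$ consist of $i$ and the robots it sees. The **view** of robot $i$ is the set $\mathcal N_i$ together with the exact rows $R_{k\cdot}$ for $k\in\mathcal N_i$.

This is the best possible outcome of non-adaptive exploration, in which everything robot $i$ observes is a randomized function of its view. Our upper bound therefore applies after any amount of such exploration, with or without noise.

**Interaction.** The robots know the parameters and share a random seed. Each may also receive $b\ge0$ bits from a coordinator who knows $R$, the mask and the seed. The communication-free case is $b=0$.

Each robot then engages one of the $n$ tasks or idles. Each engaged task is awarded to a uniformly random one of its contenders, who earns the corresponding entry of $R$. This is the all-tasks contention model of [1, Section 6.5], with an idle action added.

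**Objective and metric.** Let $W$ be the total reward. Uniformly random play earns zero in expectation, so the skill score of [1] is $\mathbb E W/\mathrm{OPT}(R)\le1$. We study
$$\mathrm{skill}^*=\sup_{\text{policies}}\ \inf_{R\in\mathcal R}\ \frac{\mathbb E W}{\mathrm{OPT}(R)} .$$

## 4. Method: the clone rule and the claim rule

In both rules a robot simulates an allocation among the robots it sees, in which each may hold up to $K$ tasks. It then engages each task it holds with probability $1/K$, and idles with the remaining probability.

> **Algorithm 1: Clone rule** (run by each robot $i$, with $K=\lceil1/\rho\rceil$)
> 1. Replace every robot in $\mathcal N_i$ by $K$ identical clones.
> 2. Compute a maximum-weight matching of clones to tasks, using only positive entries. Break ties by a fixed rule that does not depend on which member of $\mathcal N_i$ is computing.
> 3. Hold the tasks matched to the clones of $i$.

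The clone rule treats the unseen teammates as copies of the visible ones. It does not use the rank.

> **Algorithm 2: Claim rule** (run by each robot $i$, with $K=\lceil\rho^{-1/2}\rceil$)
> 1. Call task $j$ *good* for robot $k$ if $R_{kj}\ge v/2$.
> 2. Go through $\mathcal N_i$ in increasing order of index. Each robot claims its $K$ lowest-numbered unclaimed good tasks, or all of them if there are fewer.
> 3. Hold the tasks claimed by $i$.

The claim rule accepts more collisions in return for a better chance at a task that nobody else wants. The versions that use advice are given in Appendix A.

## 5. Theory: the de-confliction law

This section gives the statements and the ideas behind them. The proofs are in Appendices A and B.

Define the value of the best **$\delta$-spread assignment** by
$$V(\delta)=\max\Big\{\sum_{i,j}x_{ij}R_{ij}\ :\ 0\le x_{ij}\le\delta,\ \ \sum_jx_{ij}\le1,\ \ \sum_ix_{ij}\le1\Big\}.$$

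**Proposition 1 (spread assignments can be played).** Let $R$ be any real matrix.

**(a)** The clone rule has $\mathbb EW\ge V(1/\lceil1/\rho\rceil)/6$.

**(b)** With $b\ge1$ bits of advice, a policy achieves $\mathbb EW\ge V(2^b/n)/6$.

We next need to know how much value survives spreading. If very little does, then subtracting optimal dual prices from $R$ leaves a low-rank matrix with a large diagonal, little negative mass and almost no positive mass. The following lemma rules this out.

**Lemma 1 (one-sided rank inequality).** Let $A$ be a real $N\times N$ matrix of rank $r$ with $A_{ii}\ge\tau>0$ for all $i$. For every $\kappa\ge1$,
$$\frac1{N^2}\sum_{i,j}\big(\kappa A_{ij}^++A_{ij}^-\big)\ \ge\ \frac{\tau}{80}\min\Big\{1,\frac{\log(2\kappa)}{r}\Big\}.$$

**Lemma 2 (low rank survives spreading).** For $R\in\mathcal R$ and $\kappa\ge1$,
$$V(\kappa/m)\ \ge\ \frac{v^3m}{2^{15}\lambda}\min\Big\{1,\frac{\log(2\kappa)}d\Big\}.$$

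**Theorem 1 (what a team can guarantee).** There is $c=c(v,\lambda)>0$ such that the following guarantees hold on all of $\mathcal R$.

**(a)** The clone rule has skill at least $c\min\{1,\log(\rho m)/d\}$. With $b$ bits, a policy has skill at least $c\min\{1,\log(2^b\rho m)/d\}$.

**(b)** The claim rule, adapted to $b\ge0$ bits, has skill at least $\frac{v^2}{60}\min\{1,\sqrt{2^b\rho}\}$.

**Theorem 2 (what no team can guarantee).** For every $\eta>0$ there is $C=C(\eta)$ with the following property. For all parameters as in Section 3, there is a distribution on $\mathcal R$ under which every policy with $b$ bits of advice has average skill at most
$$C\Big(\rho^{-\eta}\sqrt{2^b\rho}+\frac{\log(2^b\rho m)}d\Big).\tag{1}$$
This holds for every random or fixed mask that is independent of $R$ and in which each robot sees at most $\rho m$ teammates in expectation.

In the hard instance, a robot's traits encode a Bloom filter [17] that contains one key and is otherwise filled with noise. The key names a task that few others want. The false positives are also rewarding, but the noise is shared, so they are crowded. The robot cannot tell its key from its false positives.

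With one layer of noise, seeing a single competitor could give the key away. We therefore nest the noise along a tree. Each deeper layer is shared by fewer robots, so a more revealing sighting is proportionally less likely.

**Theorem 3 (the de-confliction law).** Under the assumptions of Section 3, for every $\eta>0$,
$$c(v,\lambda)\min\Big\{1,\sqrt{2^b\rho}+\frac{\log(2^b\rho m)}d\Big\}\ \le\ \mathrm{skill}^*\ \le\ C(\eta)\Big(\rho^{-\eta}\sqrt{2^b\rho}+\frac{\log(2^b\rho m)}d\Big).$$
Without advice, the following hold.

**(a) Sparse masks.** If $\rho\le d^{-3}$, then $\mathrm{skill}^*=\Theta(\min\{1,\log(\rho m)/d\})$.

**(b) Exponential threshold.** Along any sequence of parameters with $\rho\to0$, $\mathrm{skill}^*$ stays bounded away from zero if and only if $\rho m\ge2^{\Omega(d)}$.

**(c) Collision feedback.** Suppose the round is repeated $T$ times, and each robot uses only its view, the seed and its own past successes and failures. Then the worst-case skill, averaged over the $T$ rounds, is at most (1) with $b=T-1$.

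For example, take $m=d^{13}$ and $\rho=d^{-3}$. Each robot knows the exact rows of about $d^{10}$ teammates, far more than learning requires. The best guaranteed skill is nevertheless $\Theta((\log d)/d)$.

## 6. Discussion, limitations, and future work

**What the results say.** A team has two routes to de-confliction. It can see a constant *fraction* of itself, in which case the rank is irrelevant. Or each robot can see an exponential *number* of teammates, in which case the fraction is irrelevant. The positive scaling with team size found in [1] thus extends to worst-case coordination, but at a logarithmic rate. Since Theorem 2 covers all masks, the Bernoulli mask is nearly the best use of a sensing budget.

**Limitations.** The law is a worst-case statement, and its constants are far from optimized. It does not predict the performance of the 30-robot experiments of [1]. The two rules assume exact visible rows and the option to idle. Theorem 3(c) does not cover robots that react to their teammates' choices in earlier rounds, since those choices can carry signals.

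**Future work.** We leave open whether the factor $\rho^{-\eta}$ can be removed, and how the law changes over a few rounds when choices may be used as signals.

## 7. Conclusion

For bounded, zero-mean, rank-$d$ rewards with a linear number of tasks and a linear optimum, we determined the best one-round skill of a silent team with $\rho m\ge d$, up to constants and an arbitrarily small power of $\rho$. Under a sparse mask, about $d$ visible teammates let a robot act on tasks it has not seen. Guaranteeing a constant share of the optimum against teammates it has not seen takes exponentially many.

## Appendix A. Proofs of the main results

We use two facts repeatedly. First, suppose robots choose independently and robot $i$ engages task $j$ with probability $x_{ij}$. Suppose also that $x$ is supported on nonnegative entries of $R$ and has column sums at most 1. Given that $i$ engages $j$, it has at most one rival in expectation, so by Jensen's inequality it wins with probability at least $1/2$. Hence
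$$\mathbb EW\ge\tfrac12\sum_{i,j}x_{ij}R_{ij}.\tag{2}$$

Second, let $S$ contain each robot independently with probability $\rho$. Then $\mathcal N_i$ is distributed as $S$ conditioned on $i\in S$, and the sets $\mathcal N_i$ are independent of each other.

### Proposition 1 (spread assignments)

*(a)* Here $1\le\rho K\le2$. Let $w(S)$ be the weight of the clone matching computed on $S$. Robot $i$ engages $j$ with probability
$$x_{ij}=\frac{\Pr[\,i\in S\text{ and }i\text{ holds }j\text{ in the run on }S\,]}{\rho K}.$$
For fixed $j$ these events are disjoint, so $\sum_ix_{ij}\le1/(\rho K)\le1$. Also $\sum x_{ij}R_{ij}=\mathbb Ew(S)/(\rho K)$.

Let $x^*$ attain $V(1/K)$. We may assume it is supported on positive entries. Put
$$y_{ij}=\frac{Kx^*_{ij}\,\mathbf 1[i\in S]}{1+\sum_{k\in S\setminus\{i\}}Kx^*_{kj}} .$$
The row sums of $y$ are at most $K$. Since $Kx_{ij}^*\le1$, the denominator is at least $\sum_{k\in S}Kx^*_{kj}$, so the column sums are at most 1. By integrality of the bipartite matching polytope, $w(S)\ge\sum y_{ij}R_{ij}$.

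Jensen's inequality gives $\mathbb Ey_{ij}\ge\rho Kx^*_{ij}/(1+\rho K)$. Therefore
$$\sum x_{ij}R_{ij}\ge \frac{V(1/K)}{1+\rho K}\ge \frac{V(1/K)}3,$$
and (2) finishes the proof.

*(b)* Let $\delta=2^b/n$, and let $x^*$ attain $V(\delta)$, again supported on positive entries. The seed gives each robot its own list of $2^b-1$ independent uniform tasks. The coordinator accepts each entry $j$ of robot $i$'s list independently with probability $x^*_{ij}/\delta$. It sends the position of the first accepted entry, or a symbol meaning "idle".

With $s_i=\sum_jx^*_{ij}\le1$, robot $i$ engages $j$ with probability
$$x_{ij}=2^{-b}x^*_{ij}\sum_{t=0}^{2^b-2}(1-2^{-b}s_i)^t .$$
This is at most $x^*_{ij}$ and at least $x^*_{ij}(1-2^{-b})^{2^b-1}\ge x^*_{ij}/e$. The choices are independent, so (2) gives $\mathbb EW\ge V(\delta)/(2e)\ge V(\delta)/6$. ∎

*Remark:* part (a) follows the sampling argument of [10], and part (b) is rejection sampling [11].

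### Lemma 1 (rank inequality)

Let $\beta>0$ be the left-hand side, and set $\varepsilon=\tau/32$. If $\beta>\varepsilon$ there is nothing to prove. Otherwise let $L=\lfloor\varepsilon/\beta\rfloor\ge\tau/(64\beta)$.

On the $r$-dimensional row space of $A$ define
$$\|y\|=\frac1N\sum_j(\kappa y_j^++y_j^-).$$
This function is subadditive, positively homogeneous and positive away from 0. It need not be symmetric.

Draw independent uniform indices $I_1,\dots,I_L\in[N]$. Independently, draw $Z$ from the row space with density proportional to $e^{-t\|z\|}$, where $t=r/\varepsilon$. Set
$$X=Z+\sum_{l=1}^LA_{I_l\cdot}\,.$$
We bound the information that $X$ carries about the indices in two ways.

*Upper bound.* By homogeneity, $\int e^{-t\|z\|}dz=c_0t^{-r}$ for some $c_0$ and all $t>0$. Differentiating in $t$ gives $\mathbb E\|Z\|=r/t=\varepsilon$. The differential entropy of $Z$, in nats, is therefore
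$$h(Z)=r+\ln c_0-r\ln t .$$
By subadditivity, $\mathbb E\|X\|\le\varepsilon+L\beta\le2\varepsilon$. Gibbs' inequality, applied against the density proportional to $e^{-t\|z\|/2}$, gives
$$h(X)\le r+\ln c_0-r\ln(t/2)=h(Z)+r\ln2 .$$
The mutual information between $(I_1,\dots,I_L)$ and $X$ equals $h(X)-h(Z)$, so it is at most $r$ bits. The indices are independent, and hence, in bits,
$$\sum_l\mathsf I(I_l;X)\le r.\tag{3}$$

*Lower bound.* Fix $l$. The vector $X'=X-A_{I_l\cdot}$ is independent of $I_l$ and satisfies $\mathbb E\|X'\|\le2\varepsilon$. So $\mathbb E(X'_{I_l})^-\le2\varepsilon$. Since $X_{I_l}\ge\tau+X'_{I_l}$, Markov's inequality gives
$$\Pr[X_{I_l}\ge\tau/2]\ge1-4\varepsilon/\tau=7/8 .$$
For a uniform index $I$ independent of $X$ we have $\mathbb EX_I^+\le2\varepsilon/\kappa$, and so
$$\Pr[X_I\ge\tau/2]\le1/(8\kappa).$$
An event with probability $p$ under the joint law and $q$ under the product law forces mutual information at least $p\log(1/q)-1$, by data processing. Thus
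$$\mathsf I(I_l;X)\ge\tfrac78\log(8\kappa)-1\ge\tfrac78\log(2\kappa).$$

With (3), this gives $r\ge7\tau\log(2\kappa)/(512\beta)$, which implies the claim. ∎

*Remark:* the upper bound is the standard maximum-entropy bound for an additive channel [18]. The asymmetric gauge keeps the noise almost nonpositive, and this produces the logarithm.

### Lemma 2 (spreading)

Write $V=V(\kappa/m)$. We may assume $V\le vm/2$. By linear programming duality there are $y_i,z_j\ge0$ such that, with $A_{ij}=R_{ij}-y_i-z_j$,
$$V=\sum_iy_i+\sum_jz_j+\frac\kappa m\sum_{i,j}A^+_{ij}.$$
Hence $\kappa\sum A^+_{ij}\le mV$. The rows of $R$ sum to zero, so
$$\sum A_{ij}=-n\sum y_i-m\sum z_j\ge-nV .$$
It follows that $\sum A^-_{ij}\le(m+n)V$, and therefore
$$\sum_{i,j}(\kappa A^+_{ij}+A^-_{ij})\le3\lambda mV.$$

The entries of $A$ along an optimal matching of $R$ sum to at least $vm-V\ge vm/2$, and each is at most 1. So some number $N\ge vm/4$ of them are at least $v/4$. Their rows and columns, suitably ordered, form an $N\times N$ matrix with diagonal at least $v/4$ and rank at most $d+2\le2d$. Lemma 1 yields
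$$\frac{3\lambda mV}{(vm/4)^2}\ge\frac v{640}\min\Big\{1,\frac{\log(2\kappa)}d\Big\}.$$
Since $48\cdot640<2^{15}$, the lemma follows. ∎

*Remark:* this is the only step in the proof of Theorem 1 that uses the rank or the zero means of $R$.

### Theorem 1 (guarantees)

Since $\mathrm{OPT}\le m$, it suffices to bound $\mathbb EW/m$ from below.

*(a)* For the clone rule, combine Proposition 1(a) with Lemma 2 at $\kappa=m/\lceil1/\rho\rceil\ge\rho m/2\ge1$.

Now allow $b$ bits. If $2^b\le\lambda^2$, then $b\le2\log\lambda\cdot\log(\rho m)$, and the clone rule already suffices. Otherwise combine Proposition 1(b) with Lemma 2 at $\kappa=2^bm/n\ge2^{b/2}$. This gives skill $\Omega(\min\{1,b/d\})$. The policy with the larger guarantee has the stated skill.

*(b)* First assume $\sigma:=\sqrt{2^b\rho}\le1$. Run the claim rule with $K=\lceil\sqrt{2^b/\rho}\,\rceil$, so that
$$\sigma\le\rho K\le2\sigma,\qquad K/2^b\le2/\sigma.$$
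Let $q_j$ be the probability that task $j$ is claimed in the run on $S$, and let $q=\sum_jq_j$.

Fix an optimal matching $\pi$. The set $D$ of robots $i$ for which $\pi(i)$ is good has size at least $vm/2$. For $i\in D$, at least one of the following happens in the run on $\mathcal N_i$:

1. robot $i$ claims $\pi(i)$;
2. an earlier robot claims $\pi(i)$;
3. robot $i$ claims $K$ tasks.

Let $\alpha$ be the sum over $D$ of the probabilities of event 1. Event 2 depends only on robots of smaller index, so conditioning on $i\in S$ does not affect it, and its probability is at most $q_{\pi(i)}$. The expected number of claims in the run on $S$ is $q$, so the probabilities of event 3 sum to at most $q/(\rho K)$. Hence
$$|D|\le\alpha+q\Big(1+\frac1{\rho K}\Big).\tag{4}$$

Let $\Phi$ denote the expected number of distinct tasks engaged. Under the plain rule, task $j$ has expected load $L_j=q_j/(\rho K)$. By independence it is engaged with probability at least $1-e^{-L_j}\ge L_j/(1+L_j)$. Moreover $L_{\pi(i)}$ is at least $1/K$ times the probability of event 1 for $i$. These facts give
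$$\Phi\ge\frac q{1+\rho K}\qquad\text{and}\qquad\Phi\ge\frac\alpha{K+1}.$$

If $b\ge1$, reserve one advice symbol for "play the plain rule". Split a robot's $K$ claim slots into at most $2^b-1$ parts, each of size at most $1+2K/2^b$. The coordinator now has a second option. Whenever event 1 holds for $i\in D$, it names the part containing $\pi(i)$. The robot then engages the task in a uniform slot of that part, idling if the slot is empty. All other robots play the plain rule. This option gives $\Phi\ge\alpha/(1+2K/2^b)$.

The coordinator uses whichever option has the larger $\Phi$ for $R$. So for every $b\ge0$, (4) gives
$$|D|\le\Phi\Big(1+\frac{2K}{2^b}+\frac{(1+\rho K)^2}{\rho K}\Big)\le\frac{10\,\Phi}\sigma .$$
Robots engage only good tasks, so $\mathbb EW\ge v\Phi/2\ge v^2m\sigma/40$.

If $2^b\rho>1$, use only $\lfloor\log(1/\rho)\rfloor$ bits. Then $1/\sqrt2\le\sigma\le1$, and $40\sqrt2<60$. ∎

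*Remark:* for $b=0$, the same argument gives ratio $\sqrt\rho/10$ on every 0/1 matrix.

### Theorem 3 (the law)

The two-sided bound combines Theorem 1 with Theorem 2, which is proved in Appendix B. For (a), take $\eta=1/6$, so that $\rho^{1/2-\eta}\le1/d$. Part (b) follows from the two-sided bound with the same $\eta$.

For (c), fix a round and include the tie-breaking randomness of earlier rounds in the seed. A robot's history of successes and failures is then at most $T-1$ bits that a coordinator could compute. Apply Theorem 2 with $b=T-1$ to each round and average. This is valid because the hard distribution does not depend on the policy. ∎

## Appendix B. The hard instance (Theorem 2)

Skill never exceeds 1. We may therefore discard any case in which the bracket in (1) is bounded below by a positive function of $\eta$.

### B.1 Parameters

Choose the following constants, which depend only on $\eta$:

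- an integer $h\ge\max\{8,2/\eta\}$;
- $\gamma\in(0,1/4)$ with binary entropy $H(2\gamma)\le1/h$;
- $Q=\lceil8^{1/\gamma}\rceil$;
- an integer $a$ with $(1-\gamma)^a\le1/4$.

Let $N_*=\min\{1/\rho,\,4^bd^4\}$. If $N_*<2^{b+h}$, then $2^b\rho>2^{-h}$ or $d<2^{h/4}$, and we discard the case. Otherwise set
$$t=\lfloor(\log N_*)/h\rfloor\ge1,\qquad J=2^t,\qquad N=J^h,\qquad \ell=t+\lceil(ht-b)/2\rceil .$$
Then
$$2^b\le2^{-h}N_*<N\le N_*,\qquad t\le\ell\le ht,\qquad J\sqrt{N/2^b}\le2^\ell\le2J\sqrt{N/2^b}.\tag{5}$$

We fix two combinatorial objects.

*A code.* There are words $c_1,\dots,c_J\in[Q]^\ell$, any two of which agree in at most $\gamma\ell$ positions. Indeed, a random pair fails with probability at most $2^\ell Q^{-\gamma\ell}\le4^{-\ell}$, and there are fewer than $J^2\le4^\ell$ pairs.

*A list of tests.* There are $6\ell$ tuples in $[\ell]^a$ such that every subset of $[\ell]$ of size at least $\gamma\ell$ meets at least half of them. Indeed, for random tuples, Hoeffding's inequality bounds the failure probability for one subset by $e^{-3\ell/4}<2^{-\ell}$.

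### B.2 Nested filters

A **key** is an element of $[J]^h$, so there are $N$ keys. We write $x_{\le l}$ for the length-$l$ prefix of a key $x$.

The **cells** are the elements $(s,z)$ of $\Omega=[\ell]\times[Q]^h$, and $s$ is the position of the cell. For a prefix $u=(u_1,\dots,u_l)$ let
$$\Omega_u=\{(s,z):\ z_k=c_{u_k}(s)\text{ for all }k\le l\}.$$
These sets shrink as the prefix grows, starting from $\Omega_\emptyset=\Omega$. For a key $y$, the set $\Omega_y$ has exactly one cell at each position. By the choice of the code,
$$|\Omega_y\cap\Omega_u|\le\gamma\ell\quad\text{whenever $u$ is not a prefix of }y.\tag{6}$$

A **filter** is a string $p\in\{0,1\}^\Omega$. Let $F(p,y)$ be the fraction of tests for which $p$ equals 1 on all cells of $\Omega_y$ at the tested positions. It has three properties.

- If $p=1$ on $\Omega_y$, then $F(p,y)=1$.
- If $F(p,y)>1/2$, then $p$ has fewer than $\gamma\ell$ zeros on $\Omega_y$.
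- The matrix $(F(p,y))_{p,y}$ has rank at most $6\ell Q^{ha}$, because each test contributes a matrix with at most $Q^{ha}$ distinct columns.

### B.3 The random reward matrix

**Groups.** Let $g=N\lfloor1/(\rho N)\rfloor$ and $G=\lfloor m/g\rfloor$. Then
$$\frac1{2\rho}\le g\le\frac1\rho,\qquad d\le G\le2\rho m,\qquad Gg\ge \frac m2 .$$
Form $G$ disjoint groups, each with $g$ tasks and $g$ robots. Tasks are placed deterministically. Each grouped task $j$ has a key $y_j$, and each key occurs $g/N$ times in every group. Robots are placed uniformly at random, and the placement is public.

**Hidden variables.** For each group and each prefix $u$ of length less than $h$, draw an independent uniform string $\theta_u\in\{0,1\}^\Omega$. Each grouped robot independently draws a uniform **home task** in its group, and takes that task's key $x$ as its own. Its filter is built from its group's strings:
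$$p=\theta_{x_{\le l}}\ \text{ on }\ \Omega_{x_{\le l}}\setminus\Omega_{x_{\le l+1}}\quad(0\le l<h),\qquad p=1\ \text{ on }\ \Omega_x .$$

**Labels.** Give the groups fixed unit vectors in dimension $r_0=\lceil16\ln G\rceil$, with pairwise inner products at most $1/2$. Normalized random sign vectors work with positive probability, since $\binom G2e^{-r_0/8}<1$.

**Blocks.** Let $r=6\ell Q^{ha}+r_0+1$. Since $\ell\le\log N\le2b+4\log d$ and $d\le\rho m$,
$$r\le C_1(\eta)\log(2^b\rho m).\tag{7}$$
Let $B=\lfloor(d-1)/r\rfloor$. If $B<100$, then $d\le100r$, and we discard the case. Otherwise $d/(2r)\le B\le G$. Divide the groups as evenly as possible into $B$ blocks. Each block then has at most $2m/B$ tasks.

**Rewards.** Suppose robot $i$, with filter $p_i$, and task $j$ lie in the same block, and their groups have labels $w$ and $w'$. Put
$$R^0_{ij}=\tfrac13\Big(F(p_i,y_j)+\langle w,w'\rangle-\tfrac32\Big)\in\big[-\tfrac56,\tfrac16\big].$$
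Put $R^0_{ij}=0$ for all other pairs. Finally let $R_{ij}=R^0_{ij}-\mu_i$, where $\mu_i$ is the mean of row $i$ of $R^0$.

We have $|\mu_i|\le5/(3B)\le1/60$. So $R$ has entries in $[-1,1]$, zero row sums, and rank at most $Br+1\le d$. A grouped robot's row is determined by its group and its filter, and all other rows are zero.

**The optimum.** A robot earns at least $1/6-1/60=3/20$ at its home task. The fraction of grouped tasks that are someone's home has mean at least $1-1/e>5/8$. Hence the event $\mathcal E$ that this fraction is at least $1/4$ has probability at least $1/2$. On $\mathcal E$,
$$\mathrm{OPT}(R)\ge\frac3{20}\cdot\frac m8\ge\frac m{60},$$
so $R\in\mathcal R$. The hard distribution is the law of $R$ given $\mathcal E$.

Until the last step we work with the unconditioned law, extending the policy arbitrarily to matrices outside $\mathcal R$.

### B.4 False positives are crowded

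Call a grouped task with key $y$ **crowded** if, for some proper prefix $u$ of $y$, its group's string $\theta_u$ has at most $2\gamma\ell$ zeros on $\Omega_y$. By the entropy bound on binomial tails and (5),
$$\Pr[\text{a given task is crowded}]\le h\,2^{-\ell(1-1/h)}\le hJ2^{-\ell}\le h\sqrt{2^b/N}.\tag{8}$$

**Lemma 3.** If $R^0_{ij}>0$, then task $j$ is in robot $i$'s group, and either it has robot $i$'s key or it is crowded.

*Proof.* Different groups have $\langle w,w'\rangle\le1/2$, which forces $R^0_{ij}\le0$. So the groups agree, and $F(p_i,y_j)>1/2$. Thus $p_i$ has fewer than $\gamma\ell$ zeros on $\Omega_{y_j}$.

Suppose $y_j$ differs from the robot's key $x$, and let $u=x_{\le l}$ be their longest common prefix. Then $\Omega_{y_j}\subseteq\Omega_u$, and $p_i=\theta_u$ on $\Omega_{y_j}\setminus\Omega_{x_{\le l+1}}$. By (6) this omits at most $\gamma\ell$ cells. So $\theta_u$ has at most $2\gamma\ell$ zeros on $\Omega_{y_j}$. ∎

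### B.5 A robot cannot find its key

**Lemma 4.** Condition on robot $i$ being in a given group, and let $x$ be its key. Any guess computed from the seed, the mask, the placement and the filters of the robots in $\mathcal N_i$ equals $x$ with probability at most $(h+2)J2^\ell/N$.

*Proof.* A *groupmate* is another robot in $i$'s group. Let $\Lambda$ be the least $L\in\{0,\dots,h\}$ such that no visible groupmate has a key beginning with $x_{\le L}$. If there is no such $L$, put $\Lambda=h+1$.

For $L\ge1$, the event $\Lambda=L$ requires a visible groupmate whose key begins with $x_{\le L-1}$. A given teammate is a groupmate with probability $(g-1)/(m-1)\le g/m$. It then shares that prefix with probability $J^{1-L}$. Both events are independent of the mask, so
$$\Pr[\Lambda=L]\le\rho m\cdot\frac gm\cdot J^{1-L}\le J^{1-L}.\tag{9}$$
The final bound also holds trivially for $L=0$.

Now fix $L\le h$, and condition on all of the following:

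- the seed, the mask and the placement;
- the keys of all other robots, and the strings of all other groups;
- the prefix $x_{\le L}$;
- the strings $\theta_u$ of $i$'s group for which $u$ does not begin with $x_{\le L}$.

These data determine whether $\Lambda=L$. Suppose it does. Then they also determine the filter of every visible teammate, since none of them uses a string that was left out. They determine $p_i$ outside $\Omega'=\Omega_{x_{\le L}}$ as well. The guess is therefore a function of $p'=p_i|_{\Omega'}$ alone.

Under this conditioning, $x$ is uniform on $J^{h-L}$ keys. Given $x$, the string $p'$ is uniform among the $2^{|\Omega'|-\ell}$ strings that equal 1 on $\Omega_x$. So each pair $(x,p')$ has probability at most $J^{L-h}2^{\ell-|\Omega'|}$.

For each of the $2^{|\Omega'|}$ values of $p'$, at most one $x$ makes the guess correct. The conditional success probability is thus at most $2^\ell J^{L-h}$. This bound holds trivially for $L=h+1$.

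Multiplying by (9), each of the $h+2$ values of $L$ contributes at most $J2^\ell/N$. ∎

### B.6 Completing the proof

For each fixed advice string, a robot's action is a function of the data in Lemma 4. A union bound over the $2^b$ strings, together with (5), shows that a grouped robot engages a task with its own key with probability at most
$$2^b(h+2)J2^\ell/N\le2(h+2)J^2\sqrt{2^b/N}.\tag{10}$$

Let $Y$ be the number of crowded tasks plus the number of robots that engage a task with their own key. Each task pays at most one robot, so Lemma 3 gives
$$W\le\sum_i|\mu_i|+Y\le\frac{2m}B+Y .$$
By (8), (10) and (5),
$$\frac{\mathbb EY}m\le(3h+4)\,2^{b/2}N^{2/h-1/2}\le C_2(\eta)\,2^{b/2}N_*^{2/h-1/2}.$$
If $N_*=1/\rho$, the right side is at most $C_2\,\rho^{-\eta}\sqrt{2^b\rho}$, because $2/h\le\eta$. If $N_*=4^bd^4$, it is at most $C_2/d$, because $2/h\le1/4$.

Finally, $Y\ge0$, $\Pr[\mathcal E]\ge1/2$, and $\mathrm{OPT}\ge m/60$ on $\mathcal E$. Therefore
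$$\mathbb E\Big[\frac W{\mathrm{OPT}}\ \Big|\ \mathcal E\Big]\le120\Big(\frac1B+\frac{\mathbb EY}m\Big).$$
Since $1/B\le2r/d$, inequality (7) gives (1). ∎

*Remark:* the mask enters only through (9), which is why only the expected number of visible teammates matters.
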